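# Loss of synchrony and round-robin cycles in a high-gain, large-window model of TCP with Drop-Tail queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sets of TCP flows that cross separate edge routers and share a core router are commonly treated as oscillators that the core pulls into step. We ask whether the underlying fluid model behaves in this way far from the onset of oscillation. We take $M\ge2$ identical sets with a common round-trip time and small Drop-Tail buffers. Windows and buffers grow while a gain $a$, proportional to the edge buffer size, and the core's share $\rho$ of the equilibrium losses stay fixed. For large $a$ we obtain an explicit coupling strength $K$, equal to $\rho(1-\rho)e^a$ for equal buffers and smooth traffic. Up to an exponentially small margin, the synchronised cycle is stable if $K<2$ and unstable if $K>2$. Throughout the unstable range the core instead supports a stable *round robin*, in which the sets back off in turn at exactly equal intervals. In the limiting model, round robins attract every underloaded initial state with well-separated phases. The cycles and their stability persist in the fluid models of Compound, Reno and Illinois at sufficiently large windows.

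## 1 Introduction

When many TCP flows reduce their windows together, the links that carry them alternate between overload and idleness. Whether a shared router encourages this behaviour is therefore a basic question in buffer sizing.

Fluid models for small Drop-Tail buffers were developed by Raina and Wischik [1]. Ghosh, Jagannathan and Raina [2, 3] showed that, for two edge routers feeding a core, larger buffers create limit cycles through a Hopf bifurcation. Han, Hollot, Towsley and Chait [4] studied synchronisation of Reno flows by means of coupled oscillators. Malangadan, Raina and Ghosh [5] extended that approach to Compound and Illinois. They linearise the model, approximate its cycles by harmonic oscillations, and arrive at a delayed Kuramoto model. They conclude that larger buffers strengthen synchronisation, while noting an upper limit on the coupling strength in their phase model.

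The reduction in [5] discards the amplitudes of the oscillations. This leaves a natural question. *When the oscillations are fully developed, does the core router pull the sets together, or does it push them apart?*

We answer it in a limit where each set obeys Wright's equation [6] and the core supplies a non-linear mean-field coupling. The stable relaxation cycle of the scalar equation is well understood; see Xie [7] and Kolesov and Rozov [8], who also treat a ring of such equations. Morita [9] showed that diffusive coupling can destabilise periodic solutions of delay equations.

The closest result is due to Lipshutz and Lipshutz [10]. For bounded feedback terms that are coupled linearly, they compute the high-gain Floquet multipliers of the synchronous cycle and find instability at intermediate coupling. Their theorems concern only the synchronous cycle. They do not cover our system, in which the feedback is unbounded and the coupling is a function of the mean.

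Out-of-phase TCP oscillations have been seen in simulations of two-way traffic [11], and even spacing of oscillators has been achieved by deliberate protocol design [12]. We know of no earlier proof that a shared Drop-Tail router produces even spacing in a TCP fluid model. Our proofs use two standard ideas: the splitting into synchronous and transverse modes [13], and first-order phase response [14]. The work lies in controlling the errors when the coupling parameter is not small.

For identical sets, a common round-trip time and large gain, we prove the following.

1. The synchronised cycle is stable only if either the core or the edges account for all but an exponentially small share of the equilibrium losses. We locate the threshold, at which a multiplier passes $-1$.
2. For any fixed number of sets, and throughout the unstable range, there are stable round-robin cycles. They attract all underloaded initial states whose phases avoid an exponentially small fraction of the phase torus.
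3. For a fixed loss share, a single joint back-off carries most nearly synchronised states into these basins.

Section 2 describes the model and its limit. Section 3 derives the estimates on the coupled dynamics, and Section 4 contains the main results. Section 5 summarises them and states their limitations.

## 2 Fluid models

### 2.1 Generalised TCP with small Drop-Tail buffers

Let $w_m$ be the average window of the $m$th set, $m=1,\dots,M$, and let $\tau$ be the round-trip time. The equally coupled model of [5], stated there for $M=2$, is

$$\dot w_m(t)=\frac{w_m(t-\tau)}{\tau}\Big(i(w_m(t))\big(1-P_m(t-\tau)\big)-d(w_m(t))P_m(t-\tau)\Big),\tag{1}$$

where $P_m=p(w_m)+p_c(\bar w)$ and

$$p(w)=\frac1{n_e}\Big(\frac{w}{c'\tau}\Big)^{b/n_e},\qquad p_c(w)=\frac1{n_c}\Big(\frac{w}{C'\tau}\Big)^{B/n_c}.\tag{2}$$

A bar denotes the mean over $m$. The edge and core routers have buffers $b,B$, per-flow capacities $c',C'$, and burstiness parameters $n_e,n_c$. The protocol functions are $i(w)=\alpha w^{k-1}$ and $d(w)=\beta w$, with $k<1$.

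| TCP | $\alpha$ | $\beta$ | $k$ |
|---|---|---|---|
| Compound | 1/8 | 1/2 | 3/4 |
| Reno | 1 | 1/2 | 0 |
| Illinois | 10 | 1/8 | 0 |

### 2.2 Large windows

Let $w^*$ be the symmetric equilibrium. Its loss probability is $P^*=i(w^*)/(i(w^*)+d(w^*))$. Define

$$\hat b=\frac b{n_e},\qquad a=\hat b\,i(w^*),\qquad \gamma=\frac{B/n_c}{\hat b},\qquad \rho=\frac{p_c(w^*)}{P^*},\qquad\lambda=1-\rho .$$

Put $x_m=\hat b\log(w_m/w^*)$ and measure time in units of $\tau/a$. Then (1) becomes

$$\dot x_m(t)=e^{x_m(t-a)/\hat b}\Big(e^{(k-2)x_m(t)/\hat b}(1-P^*Q_m)-(1-P^*)Q_m\Big),\tag{3}$$

$$Q_m=\lambda e^{x_m(t-a)}+\rho\Big(\frac1M\sum_je^{x_j(t-a)/\hat b}\Big)^{\gamma\hat b}.$$

Now let $\hat b\to\infty$ with $a,\gamma,\rho$ fixed. Any $a,\gamma>0$ and $\rho\in(0,1)$ can be realised: take $w^*=(\alpha\hat b/a)^{1/(1-k)}$ and solve (2) for the capacities. Then $P^*\to0$. On bounded sets, the right side of (3) converges with its derivatives to that of

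$$\dot x_m(t)=1-\lambda e^{x_m(t-a)}-\rho e^{\gamma\bar x(t-a)}.\tag{4}$$

The equilibrium of (4) loses stability at $a(\lambda+\rho\gamma)=\pi/2$, so fixed $a$ is the scale on which oscillations appear. Fixed $\rho$ means that the edges and the core are all bottlenecks. For example, the capacities simulated in [5], with 100-packet buffers and smooth traffic, give $\rho\approx0.82$.

We analyse (4) first and return to (1) in Section 4.3.

## 3 Coupled dynamics

Fix $M\ge2$ and $\gamma>0$, and put

$$\nu=\min(1,\gamma),\qquad\delta=e^{-\nu a/2}.$$

Throughout, $a\ge a_0(M,\gamma)$ is large. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $M$ and $\gamma$.

A quantity is *tame* if it is bounded by $e^{Ca}$, and *negligible* if it is bounded by $e^{-ca^2}$. The symbol $\mathcal N$ stands for any negligible quantity. The product of a tame quantity and a negligible one is negligible.

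Histories are continuous functions on $[-a,0]$ with the supremum norm. We write $Y$ for the scalar histories with $y(0)=0$.

We use the following standard facts [15, Ch. 10]. The non-trivial Floquet multipliers of a periodic orbit are the non-zero eigenvalues of the derivative of a Poincaré map. The orbit is exponentially orbitally stable if they all lie inside the unit circle, and it is unstable if one lies outside.

### 3.1 A single back-off

**Lemma 1.** *Suppose that $\dot\xi(t)=E(t-a)\xi(t-a)+g(t)$ on an interval of tame length. Suppose that $E$ is tame, and that $\int\|E\|\le C$ outside $M$ intervals of length $2a$. Then $\sup|\xi|$ is at most a tame multiple of the norm of the initial history plus $\sup|g|$.*

*Proof.* Over a step of length $a$, the running maximum of $|\xi|$ is multiplied by at most $1+\int\|E\|$, with the integral taken over the preceding step, and is increased by at most $a\sup|g|$. At most $4M$ steps meet the exceptional intervals, and each gives a tame factor. The product of the other factors is at most $e^C$. ∎

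**Lemma 2.** *Let $0\le\rho\le1$, $|z_m|\le1$ and $\sum z_m=0$. Let $x$ solve (4) for $t\ge-a^2$, with*

$$x_m(-a^2)=-a^2+z_m,\qquad x_m\le-a^2+1\ \text{ on }[-a^2-a,-a^2].\tag{5}$$

*Put $F_m(s)=\lambda e^{s+z_m}+\rho e^{\gamma s}/\gamma$. Then:*

*(a) $x_m(t)\le t+z_m$ for $t\ge-a^2$. The two sides differ by $O(\delta)$ for $t\le a/2$, and by $\mathcal N$ for $t\le-a^2/2$.*

*(b) $x_m(t)\le t-ce^{\nu a/2}$ for $t\ge3a/2$.*

*(c) For $j\in\{0,\gamma,1+\gamma\}$,*

$$\int_{-a^2}^{2a}e^{x_m(t)+j(t-a)}dt=e^a\Big(\int_{\mathbb R}e^{(1+j)s+z_m-F_m(s)}ds+O(\delta)\Big),$$

*and the integral on the right lies between $c$ and $C$.*

*Proof.* We have $x_m(t)=t+z_m-W_m(t-a)$, where

$$W_m(s)=\int_{-a^2-a}^s\big(\lambda e^{x_m}+\rho e^{\gamma\bar x}\big)$$

is non-negative and increasing. Hence $x_m(t)\le t+z_m$, and so $W_m\le F_m+\mathcal N$. Since $F_m(s)\le Ce^{\nu s}$ for $s\le0$, this proves (a).

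Inserting (a) into the integral gives

$$W_m(s)=F_m(s)(1+O(\delta))+\mathcal N\qquad(s\le a/2).$$

Also $F_m(s)\ge ce^{\nu s}$ for $s\ge0$. So $W_m(a/2)\ge ce^{\nu a/2}$, which gives (b).

For (c), the range $[3a/2,2a]$ contributes $\mathcal N$, by (b). On the rest, put $t=a+s$ and use

$$|e^{-F_m(1+O(\delta))}-e^{-F_m}|\le C\delta e^{-F_m/4}.$$

The two bounds on $F_m$ show that the tails are negligible. They also bound all the integrals uniformly in $\rho$. ∎

### 3.2 The synchronised cycle

When all $x_m$ are equal, (4) reduces to

$$\dot x(t)=1-\lambda e^{x(t-a)}-\rho e^{\gamma x(t-a)}.\tag{6}$$

For $\rho=0$ the next lemma describes the known relaxation cycle [7, 8]. We include a proof because we need uniformity in $\rho$.

**Lemma 3.** *For $0\le\rho\le1$, equation (6) has a periodic solution $\varphi_\rho$ that satisfies (5) with $z=0$. Its non-trivial multipliers are negligible. Its period $L_\rho$ is tame and at least $ce^{\nu a/2}$, and $L:=L_0=e^a(1+O(\delta))$. Moreover,*

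$$\varphi_\rho(t)=t+\mathcal N,\qquad\dot\varphi_\rho(t)=1+\mathcal N\qquad(-L_\rho+3a\le t\le-a^2/2),\tag{7}$$

*and $e^{\varphi_\rho}$ is negligible outside $[-a^2/2,3a/2]+L_\rho\mathbb Z$.*

*Proof.* Let $S$ be the closed convex set of scalar histories satisfying (5) with $z=0$, and start in $S$. By Lemma 2(b), $x<-a^2$ from time $3a/2$ until a first time $t_1\ge ce^{\nu a/2}$ at which $x=-a^2$.

On $[5a/2,t_1]$ we have $\dot x=1+\mathcal N$. Since $W(3a/2)$ is tame, $t_1$ is finite and tame, and on this interval

$$x(t)=t-W(3a/2)+\mathcal N.$$

Thus the solution returns to $S$ after a time $W(3a/2)+\mathcal N$.

A tangent vector to $S$ is some $y\in Y$. The coefficient of the variational equation is negligible on the first step and $y(0)=0$, so the variation is $\mathcal N\|y\|$ on that step. By Lemma 1 it remains $\mathcal N\|y\|$ up to $t_1$. The return map therefore has negligible derivative and is a contraction of $S$.

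Its fixed point gives $\varphi_\rho$. The remaining claims follow from the last display and Lemma 2. ∎

The next lemma measures how much edge loss a set avoids when it is slowed just before it backs off. Both main theorems rest on it.

**Lemma 4.** *Let $\varphi=\varphi_\rho$. Let $u$ be continuous and tame on $[-a^2-2a,L_\rho]$, with $u(t)=e^{\gamma t}(1+O(\delta))+\mathcal N$ for $t\le a/2$. Let $r$ vanish for $t\le-a^2$ and thereafter solve*

$$\dot r(t)=\lambda e^{\varphi(t-a)}\big(u(t-2a)-r(t-a)\big).$$

*Then $r(t)=r(3a)+\lambda\mathcal N$ on $[3a,L_\rho-a^2]$, and $r(3a)=\lambda e^aI(\rho)(1+O(\delta))$, where*

$$I(\rho)=\int_0^\infty s^\gamma\exp\big(-\lambda s-\rho s^\gamma/\gamma\big)\,ds\in[c,C].$$

*Proof.* By Lemma 1, $r$ is a tame multiple of $\lambda$. The first claim follows because $e^{\varphi(t-a)}$ is negligible on $[3a,L_\rho-a^2]$.

For $t\le3a/2$ the coefficient is at most $2e^{t-a}$. Gronwall's inequality gives $|r(t)|\le Ce^{\gamma(t-a)}+\mathcal N$ for $t\le a/2$. One further integration gives

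$$|r(t)|\le Ce^{-\gamma a}e^{(1+\gamma)(t-a)}+\mathcal N\qquad(t\le3a/2).$$

Now

$$r(3a)=\lambda\int_{-a^2}^{3a/2}e^{\varphi(t)}\big(u(t-a)-r(t)\big)dt+\lambda\mathcal N.$$

Apply Lemma 2(c) with $j=\gamma$ to the first term, and with $j=1+\gamma$ to the second. As $e^{-\gamma a}\le\delta$, the result follows. ∎

### 3.3 Sets that back off at different times

In this subsection $0<\rho\le1-e^{-2a}$. Taking $x_m+\log\lambda$ as the new $x_m$ turns (4) into

$$\dot x_m(t)=1-e^{x_m(t-a)}-\kappa e^{\gamma\bar x(t-a)},\qquad\kappa=\rho\lambda^{-\gamma}\in(0,e^{2\gamma a}].\tag{8}$$

Write $\varphi=\varphi_0$.

*Coordinates.* Let $H=\{\psi\in\mathbb R^M:\sum\psi_m=0\}$, with the Euclidean norm. For $\psi\in H$, define phases and cyclic gaps by

$$\theta_m=-a^2+\psi_m-\psi_1-\frac{(m-1)L}M,\qquad g_m=\frac LM+\psi_m-\psi_{m+1},$$

where $\psi_{M+1}=\psi_1$. Thus $\psi=0$ means equal spacing.

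Let $\mathcal D=\{\psi\in H:g_m\ge4a^2\text{ for all }m\}$. On $\mathcal D$, every $\theta_m$ lies in $[-L+3a^2,-a^2]$. We describe histories in the section $\Sigma=\{x_1(0)=-a^2\}$ by

$$x_m(s)=\varphi(\theta_m+s)+y_m(s),\qquad y\in Y^M.$$

By (7), these are smooth coordinates near $\mathcal D\times\{0\}$. The phase $\theta_m$ is recovered from $\varphi(\theta_m)=x_m(0)$, and $\psi$ is the projection of $(\theta_m+mL/M)_m$ onto $H$. We use the norm $|\psi|+\|y\|$.

*Size of the core losses.* For $j\ne m$, let $\ell_{mj}\in[4a^2,L-4a^2]$ be $\theta_m-\theta_j$ modulo $L$. Then

$$\frac1M\sum_{j\ne m}\ell_{mj}=\psi_m+\frac{M-1}{2M}L.$$

Define

$$\varepsilon_m=\kappa\exp\Big(-\frac\gamma M\sum_{j\neq m}\ell_{mj}\Big)=\varepsilon_*e^{-\gamma\psi_m},\qquad\varepsilon_*=\kappa e^{-\gamma(M-1)L/(2M)},\qquad\varepsilon=\sum_m\varepsilon_m .$$

On $\mathcal D$ we have $\varepsilon_*\le\varepsilon\le\eta_0$, where $\eta_0:=e^{-\nu a^2/2}$.

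**Lemma 5.** *There are a number $A=\Gamma(\gamma)e^a(1+O(\delta))$ and a negligible $\eta>0$ with the following property. Let $\psi\in\mathcal D$ and $\|y\|\le\eta_0$. Then $x_m(t)=\varphi(\theta_m+t)+\mathcal N$ on $[0,L+1]$, and the solution meets $\Sigma$ exactly once in $[L-1,L+1]$, at a time $L+\mathcal N$. The resulting return map is*

$$\Pi(\psi,y)=(\psi+v(\psi),0)+R(\psi,y),\qquad v_m=A\Big(\varepsilon_m-\frac\varepsilon M\Big),\tag{9}$$

*where $\|R\|\le\eta(\varepsilon+\|y\|)$ and $\|D_yR\|\le\eta$. If $|\psi|\le2$ and $\|y\|\le\varepsilon_*$, then also $\|D_\psi R\|\le\eta\varepsilon_*$.*

*Proof.* **Step 1: the forcing.** Put

$$q(t)=\kappa\exp\Big(\frac\gamma M\sum_j\varphi(\theta_j+t)\Big),\qquad h(s)=\frac{\varphi(s)+(M-1)s}M.$$

By (7),

$$q(s-\theta_m)=\varepsilon_me^{\gamma h(s)}(1+\mathcal N)\qquad(|s|\le2a^2).\tag{10}$$

For arbitrary $t$, reduce the numbers $\theta_j+t$ modulo $L$ into $(-L+3a,3a]$. On this interval $\varphi(s)\le s+\mathcal N$. If set $m$ has the largest representative $s$, the others are $s-\ell_{mj}$. Hence

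$$q(t)\le2e^{3\gamma a}\varepsilon\qquad\text{for all }t.\tag{11}$$

**Step 2: tame smoothness.** Fix $\psi^0\in\mathcal D$ and let $\varepsilon^0=\varepsilon(\psi^0)$. Replace $\kappa$ in (8) by $\sigma\kappa/\varepsilon^0$, so that the true system is $\sigma=\varepsilon^0$. At $(\psi,y,\sigma)=(\psi^0,0,0)$ the solution is $\varphi(\theta^0_m+t)$. By (11), within distance 1 of this reference solution and for $|\sigma|\le1$, the right side has tame derivatives of each fixed order in $(x,\sigma)$.

Choose $C_1$ large. Suppose that $|\sigma|$ and the distance to the reference solution are at most $e^{-C_1a}$. The coefficient of the variational equation then differs from its reference value by a matrix whose norm has integral at most 1, so Lemma 1 applies.

Apply that lemma to the difference from the reference solution, using the mean value theorem. By continuity in $t$, the assumed bound holds on all of $[0,L+1]$ whenever $(\psi,y,\sigma)$ is within $e^{-C_2a}$ of $(\psi^0,0,0)$, for a suitable $C_2$.

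The higher variational equations have the same coefficient and, inductively, tame forcing. So their solutions are tame. Time derivatives near $t=L$ are bounded by differentiating the equation. The return time and the new phases solve scalar equations whose derivatives are at least $1/2$. Therefore $\Pi(\psi,y,\sigma)$ is defined on this ball and has tame derivatives up to order three, uniformly in $\psi^0$ and $\kappa$. As $\|y\|$ and $\varepsilon^0$ are negligible, the first assertions of the lemma follow.

**Step 3: first derivatives.** Clearly $\Pi(\psi,0,0)=(\psi,0)$. As in Lemma 3, $D_y\Pi(\psi^0,0,0)$ is negligible.

We now drop the superscript $0$. The variation $\xi=\varepsilon\,\partial_\sigma x$ is

$$\xi_m(t)=-\int_0^tG(\theta_m+t,\theta_m+s)\,q(s-a)\,ds.$$

Here $G(\cdot,s)$ solves $\dot G(t)=-e^{\varphi(t-a)}G(t-a)$, vanishes before $s$, and equals 1 at $s$. It is tame by Lemma 1, so $\xi$ is a tame multiple of $\varepsilon$.

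Let $J=[-a^2/2,2a]$. For $\theta_m\le s\le\theta_m+L$, we claim that

$$G(\theta_m+L,s)=\mathcal N+\begin{cases}G(3a,s),&s\in J,\\1,&s\notin J.\end{cases}$$

For $s\ge-a^2/2$ this holds because $G=1$ on $[s,s+a]$ and the coefficient is negligible on $[3a,\theta_m+L]$. For $s<-a^2/2$, note that $\dot\varphi$ solves the same equation and that $G(\cdot,s)-\dot\varphi$ is negligible on $[s,s+a]$. Lemma 1 and (7) then give the claim.

Combining the claim with (10) and (11), we obtain

$$\xi_m(L)=-\int_0^Lq+A\varepsilon_m+\varepsilon\mathcal N,\qquad A:=\int_J\big(1-G(3a,s)\big)e^{\gamma h(s-a)}ds.\tag{12}$$

To evaluate $A$, set

$$u(t)=\gamma\int_{J\cap(-\infty,t+a]}e^{\gamma h(s-a)}ds,\qquad r(t)=u(t-a)-\gamma\int_JG(t,s)e^{\gamma h(s-a)}ds.$$

By Lemma 2(a) and variation of constants, these functions satisfy the hypotheses of Lemma 4 with $\rho=0$. Hence

$$\gamma A=r(3a)=\Gamma(1+\gamma)e^a(1+O(\delta)).$$

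The first variation of the new phase $\theta_m$ is $\xi_m(L)/\dot\varphi(\theta_m)$ plus the variation of the return time. Terms common to all $m$ vanish on projection to $H$. So, by (7) and (12), the variation of $\psi$ is $v+\varepsilon\mathcal N$.

The variation of $y_m(s)$ is

$$\xi_m(L+s)-\xi_m(L)\,\frac{\dot\varphi(\theta_m+s)}{\dot\varphi(\theta_m)}.$$

By (10) with $m=1$, we have $q=\varepsilon\mathcal N$ on $[L-2a,L]$. Thus $\dot\xi_m=\varepsilon\mathcal N$ on $[L-a,L]$, and the variation of $y$ is $\varepsilon\mathcal N$.

**Step 4: remainders.** Taylor's formula in $(y,\sigma)$ has an error of at most $e^{Ca}(\varepsilon+\|y\|)^2$. Together with Steps 2 and 3, this gives the bounds on $R$ and $D_yR$.

The derivative $D_\psi^2\Pi$ vanishes at $(y,\sigma)=(0,0)$, and third derivatives are tame. Also $\|D^2v\|\le CA\varepsilon$. Hence, for $|\psi|\le3$ and $\|y\|\le\varepsilon_*$,

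$$\|R\|\le C\eta\varepsilon_*,\qquad\|D^2_\psi R\|\le e^{Ca}\varepsilon_*.$$

A difference quotient with step $\sqrt\eta$ gives $\|D_\psi R\|\le e^{Ca}\sqrt\eta\,\varepsilon_*$ for $|\psi|\le2$. Enlarging $\eta$ completes the proof. ∎

## 4 Synchronisation

### 4.1 Stability of the synchronised cycle

Define the *coupling strength*

$$K=\rho(1-\rho)\,e^a\int_0^\infty s^\gamma\exp\Big(-(1-\rho)s-\frac\rho\gamma s^\gamma\Big)ds.\tag{13}$$

For $\gamma=1$ the integral equals 1.

**Theorem 4.1.** *There are $a_0$ and $C_0$, depending only on $M$ and $\gamma$, such that the following holds for $a\ge a_0$ and every $\rho\in(0,1)$. Consider the solution $x_1=\dots=x_M=\varphi_\rho$ of (4).*

*(i) If $K<2-C_0\delta$, all its non-trivial multipliers lie inside the unit circle, so it is stable.*

*(ii) If $K>2+C_0\delta$, it is unstable. It has a real multiplier*

$$\mu=1-K(1+O(\delta))<-1$$

*of multiplicity $M-1$, and its other non-trivial multipliers lie inside the unit circle.*

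*Proof.* Write $\varphi=\varphi_\rho$. The variational equation splits into that of (6), which is covered by Lemma 3, and $M-1$ copies of

$$\dot\xi(t)=-\lambda e^{\varphi(t-a)}\xi(t-a).\tag{14}$$

Let $U$ be the monodromy operator of (14), starting at time $-a^2$. As in Lemma 3, its restriction to $Y$ is negligible.

Consider the periodic function $\chi(t)=1-\lambda e^{\varphi(t-a)}$, and put $u=e^{\gamma\varphi}$. Then $\dot\varphi(t)=\chi(t)-\rho u(t-a)$, and so

$$\dot\chi(t)=-\lambda e^{\varphi(t-a)}\big(\chi(t-a)-\rho u(t-2a)\big).$$

Consequently $\chi-\rho r$ solves (14) exactly, where $r$ is the function of Lemma 4.

Its initial history is $\chi_0=1+\mathcal N$. Put $\widetilde K=\rho\,r(3a)$, so that $\widetilde K=K(1+O(\delta))$. Lemma 4 gives $U\chi_0=(1-\widetilde K)\chi_0+\lambda\rho\mathcal N$. In the splitting $\mathbb R\chi_0\oplus Y$,

$$U=\begin{pmatrix}1-\widetilde K+\lambda\rho\mathcal N&\mathcal N\\ \lambda\rho\mathcal N&\mathcal N\end{pmatrix}.$$

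Eliminate the $Y$ component. The eigenvalues with $|\mu|\ge1/2$ are then, with multiplicity, the roots of

$$\mu=1-\widetilde K+\lambda\rho\,f(\mu),$$

where $f$ is analytic, negligible, and real on the real axis. As $K\ge c\lambda\rho e^a$, every such root has the form $1-K(1+O(\delta))$. It therefore satisfies

$$|\mu|^2=1-2K(1+O(\delta))+K^2(1+O(\delta)),$$

which is less than 1 in case (i).

In case (ii), apply Rouché's theorem on the disc of radius $1/4$ about $1-\widetilde K$. There is exactly one root, and it is real by conjugation symmetry. ∎

*Discussion.* In our notation, the small-buffer coupling strength of [5] is $\rho a/(\hat b\tau)$, which increases with $\rho$. The strength (13) vanishes at both ends of the range of $\rho$ and is exponential in the gain. For any fixed $\rho\in(0,1)$, a large enough gain destabilises the synchronised cycle.

The stability condition in [5] contains the factor $B/n_c-b/n_e$, and so it degenerates at $\gamma=1$. Theorem 4.1 gives the threshold $\rho(1-\rho)e^a\approx2$ in that case. The quadratic dependence on $\rho$ is the counterpart of the quadratic multiplier found in [10] for bounded feedback.

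### 4.2 Round-robin cycles

We call a $T$-periodic solution a *round robin* if, after relabelling the sets,

$$x_{m+1}(t)=x_m(t-T/M)\qquad\text{for all }m\text{ modulo }M.$$

For $M=2$ this is exact anti-phase.

We call a history *separated* if all its components are at most $-2a^2$ and, after relabelling,

$$x_m(0)-x_{m+1}(0)\ge5a^2\quad(1\le m\le M),\qquad x_{M+1}(0):=x_1(0)-L.$$

The first condition says that the network starts underloaded. The second excludes only a fraction $O(a^2e^{-a})$ of the configurations of $M$ points on a circle of length $L$.

**Theorem 4.2.** *Let $a\ge a_0(M,\gamma)$ and $0<\rho\le1-e^{-2a}$; this includes every $\rho$ with $K>2$. For each cyclic order of the sets, (4) has a round robin of period $L+\mathcal N$ whose non-trivial multipliers lie inside the unit circle. Every solution with a separated initial history converges to the orbit of the round robin with the same cyclic order.*

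*Proof.* The remark about $K$ follows from $I(\rho)\le C$. We work with (8), since the shift by $\log\lambda\le0$ preserves separation.

**Step 1: reaching the section.** Until the largest component reaches $-a^2$, all slopes are within $e^{-a^2}+\kappa e^{-\gamma a^2}$ of 1. Hence each integral $\int e^{x_m}$ over this time is negligible. The core term cancels in $x_m-x_j$, so these differences change negligibly.

The solution therefore reaches $\Sigma$ with all $g_m\ge5a^2-1$. The slope bound gives

$$\|y\|\le a\big(e^{-a^2}+\kappa e^{-\gamma a^2}\big)\le\eta_0.\tag{15}$$

As long as $\psi\in\mathcal D$, Lemma 5 preserves the bound $\|y\|\le\eta_0$.

**Step 2: drift towards equal spacing.** Suppose that $\psi\in\mathcal D$ and $|\psi|\ge1$. Then $\min_m\psi_m\le-|\psi|/(2M)$. Every term of the following sum is non-positive, and keeping only the term of the smallest $\psi_m$ gives

$$\langle\psi,v\rangle=A\varepsilon_*\sum_m\psi_m\big(e^{-\gamma\psi_m}-1\big)\le-cA\varepsilon|\psi|.$$

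Since $|v|\le A\varepsilon$ is negligible and $A$ is large, it follows that $|\psi+v|\le|\psi|-\varepsilon$.

Put $V=|\psi|+\|y\|$, and let a prime denote the next iterate. By (9),

$$V'\le V-\tfrac12(\varepsilon+\|y\|).\tag{16}$$

The initial value of $V$ is tame. So the sum of $\|R\|$ over these iterates is negligible, however many there are.

We check that the iterates stay in $\mathcal D$. We have

$$g_m'\ge g_m+A(\varepsilon_m-\varepsilon_{m+1})-2\|R\|.$$

If $g_m\le L/M$, then $\psi_m\le\psi_{m+1}$ and the middle term is non-negative. If $g_m>L/M$, a single step cannot bring $g_m$ below $L/(2M)$. Thus $\min(g_m,L/(2M))$ falls by at most $2\|R\|$ per step, and every gap stays above $5a^2-2$.

As $\varepsilon\ge\varepsilon_*>0$, inequality (16) forces $|\psi|<1$ after finitely many steps.

**Step 3: contraction.** On $H$, the derivative $Dv$ is symmetric, with quadratic form $\zeta\mapsto-A\gamma\sum_m\varepsilon_m\zeta_m^2$. For $|\psi|\le2$ this gives $\|\mathrm{Id}+Dv\|\le1-2\varepsilon_*$. Since $v(0)=0$, whenever $V\le2$ and $\|y\|\le\eta_0$ we have

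$$V'\le(1-2\varepsilon_*)V+C\eta\varepsilon_*,\qquad\|y'\|\le\eta(C\varepsilon_*+\|y\|).\tag{17}$$

So the iterates enter, and never leave, the closed convex set $\{V\le2,\ \|y\|\le\varepsilon_*\}$. On this set Lemma 5 gives

$$\|D\Pi\|\le\max\big(1-2\varepsilon_*+\eta\varepsilon_*,\ \eta\big)\le1-\varepsilon_*.$$

Hence the iterates converge to a unique fixed point, and (17) shows that $V=\mathcal N$ there. The corresponding solution $x^*$ has period $T=L+\mathcal N$, and its non-trivial multipliers lie inside the unit circle.

**Step 4: exact symmetry.** By Lemma 5, over one period,

$$x_m^*(t)=\varphi\big(t-a^2-(m-1)L/M\big)+\mathcal N.$$

So $x_2^*$ crosses $-a^2$ upwards at a time $t_0=L/M+\mathcal N$, and all components are at most $-a^2$ on $[t_0-2a,t_0]$.

At time $t_0$, the relabelled solution $(x_2^*,\dots,x_M^*,x_1^*)$ lies in $\Sigma$. It has $\psi=\mathcal N$, and $\|y\|\le\eta_0$ as in (15). Being $T$-periodic, it is a fixed point of $\Pi$, and by Step 3 it is the same fixed point.

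Thus $x^*_{m+1}(t+t_0)=x^*_m(t)$ for all $m$. It follows that $Mt_0=L+\mathcal N$ is a return time to $\Sigma$, and so $Mt_0=T$. ∎

A nearly synchronised state is not separated. The next result shows that it typically becomes separated at once.

**Corollary.** *Fix $\rho\in(0,1)$ and let $a\ge a_1(M,\gamma,\rho)$. Let $x$ be as in Lemma 2, with $|z_m-z_j|\ge\sqrt\delta$ for all $m\neq j$. Then its history at time $3a$ is separated, and it converges to a round robin.*

*Proof.* By Lemma 2(b), all components are below $-2a^2$ on $[2a,3a]$. The core term cancels in differences, so Lemma 2(c) gives

$$x_m(3a)-x_j(3a)=-e^a\big(\Lambda(z_m)-\Lambda(z_j)+O(\delta)\big),$$

where

$$\Lambda(z)=\int_0^\infty\exp\Big(-s-\frac\kappa\gamma e^{-\gamma z}s^\gamma\Big)ds.$$

This function does not depend on $a$, takes values in $(0,1)$, and has a positive derivative. Hence every cyclic gap is at least $e^a\sqrt\delta$ times a positive constant depending on $M,\gamma,\rho$. For large $a$ this exceeds $5a^2$. ∎

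*Discussion.* Equation (12) displays the mechanism. Core losses fall on all sets equally, and so they do not directly change the phase differences. However, a set that is slowed just before it overloads its edge router overshoots less. It then loses less at the edge and recovers earlier. This advance, $A\varepsilon_m$, is greatest for the set whose followers are closest on average. The core therefore spreads the sets apart.

The effect on the aggregate load is substantial. On a round robin, $x_m$ has period $T$ and $\bar x$ has period $T/M$. Both have slope at most 1, and slope $1+\mathcal N$ for all but $O(a^2)$ of their period. So each $x_m$ swings by $L+O(a^2)$, whereas $\bar x$ swings by only $L/M+O(a^2)$.

### 4.3 Compound, Reno and Illinois

**Theorem 4.3.** *Fix $M$, $\gamma$, $a\ge a_0$, $\rho\in(0,1)$, the burstiness parameters, and a protocol with $k<1$. For all sufficiently large $\hat b$, the fluid model (1)–(2) with these values of $a,\gamma,\rho$ has the following properties.*

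*(i) If $|K-2|>C_0\delta$, it has a synchronised cycle close to $\varphi_\rho$ in the variables of (3). This cycle is stable if $K<2$ and unstable if $K>2$.*

*(ii) If $\rho\le1-e^{-2a}$, it has an exponentially orbitally stable round robin for each cyclic order. Together these cycles attract any prescribed compact set of initial histories covered by Theorem 4.2 or its corollary. The required size of $\hat b$ depends on that set.*

*Proof.* The right side of (3) converges in $C^1$ on bounded sets to that of (4). Near each cycle of Theorems 4.1 and 4.2, the Poincaré maps therefore converge in $C^1$. The limiting derivative has no spectrum on the unit circle. So each fixed point has a locally unique continuation with the same stability type.

The synchronised cycle can be continued inside the invariant subspace $x_1=\dots=x_M$, and hence it stays synchronised.

For a round robin, local uniqueness shows that cyclic relabelling maps the continued orbit to itself. It acts as a time shift close to $T/M$. The $M$-fold shift is a period close to $T$, and so it is the continued period. Thus the continued orbit is a round robin.

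Finally, a fixed small ball about each stable fixed point is contracted into itself for all large $\hat b$. Under (4), each of the prescribed histories reaches the interior of such a ball in finite time. Continuous dependence and compactness complete the proof. ∎

The protocols enter only through the gain $a$:

| Compound | Reno | Illinois |
|---|---|---|
| $\hat b\,/\,\big(8(w^*)^{1/4}\big)$ | $\hat b/w^*$ | $10\,\hat b/w^*$ |

To leading order, a round robin lasts $e^a/a$ round-trip times.

## 5 Contributions

We analysed the non-linear small-buffer model of identical edge routers feeding a common core, at large windows and high gain. The stability of the synchronised cycle is decided by the explicit coupling strength (13), with threshold 2. Beyond the threshold, and indeed whenever $0<\rho\le1-e^{-2a}$, the core organises any fixed number of separated sets into an exact round robin. Large buffers still produce limit cycles, as found in [2, 3, 5]. In this regime, however, those cycles need not be coherent across edge routers.

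The results have three limitations.

- **They are asymptotic.** We have not computed $a_0$, and Theorem 4.3 takes $\hat b$ large after $a$ is fixed. The theorems make no prediction for the packet-level simulations of [5].
- **The two effects act on very different time scales.** Synchrony can break up in one back-off. The final approach to equal spacing proceeds at a rate of order $A\varepsilon_*$ per cycle, which is doubly exponentially small in $a$.
- **All sets have the same round-trip time.** It would be valuable to determine how much spread in round-trip times a round robin can tolerate, and whether it survives packet-level noise at moderate gain.
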